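\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\COP{\mathrm{COP}}

\begin{document}

\title{\sf Unconditional Convexifiability of Mixed-Binary Quadratic Programs for Strong Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chieu, Jeyakumar and Li proved that a mixed-binary quadratic program has a convexifiable continuous reformulation, and so a gap-free semi-Lagrangian dual, under a regularity assumption and a strict copositivity condition at infinity. We show that a reformulation with auxiliary variables needs neither hypothesis and also gives dual attainment. Every feasible mixed-binary quadratic program, even with complementarity constraints on unbounded variables, has an explicit convexifiable reformulation with linearly many nonnegative variables and two quadratic constraints, whose semi-Lagrangian dual has zero gap and is attained. A second reformulation, with $O(n^4)$ variables, does this for all quadratic objectives at once. Consequently, the quadratic inequalities valid on the feasible set have an exact copositive description of polynomial order. We prove that this second result is impossible without auxiliary variables, and give applications to robust optimization without compactness.

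\medskip
\noindent{\bf AMS Classification:} 90C11, 90C20, 90C26, 90C46
\end{abstract}

\section{Introduction}

This paper is concerned with the mixed-binary quadratic program (QP)
$$(P_M)\qquad \inf_{x\in\R^n_+}\ f(x):=x^TAx+b^Tx+c\quad\mbox{s.t.}\quad Gx=h,\ \ x_i\in\{0,1\},\ i\in B,$$
where $A$ belongs to the space $S^n$ of symmetric $n\times n$ matrices, $G\in\R^{m\times n}$ and $B\subseteq\{1,\ldots,n\}$. We treat it as a case of
$$(P_C)\qquad \inf_{x\in C} f(x),\qquad C:=\{x\in\R^n_+: Gx=h,\ x_ix_j=0,\ \{i,j\}\in E\},$$
where $E$ is any set of pairs of distinct indices. Indeed, $x_i\in\{0,1\}$ means that $x_i+x_i'=1$ and $x_ix_i'=0$ for some $x_i'\ge0$. {\it Our only standing assumption is $C\ne\emptyset$.} After deleting redundant equations we have $m\le n$.

Such problems can be dualized by first rewriting them in the form
$$(P_1)\qquad \inf_{x\ge0} f(x)\quad\mbox{s.t.}\quad g_i(x)\le0,\ i=0,\ldots,k,$$
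with quadratic functions $g_i$, possibly in more variables. The semi-Lagrangian dual of $(P_1)$ is
$$(D_1)\qquad \sup_{u\in\R^{k+1}_+}\Theta(u),\qquad \Theta(u):=\inf_{x\ge0}\Big\{f(x)+\sum_{i=0}^ku_ig_i(x)\Big\},$$
and it is equivalent to a copositive program (Bomze \cite{B15}). Weak duality, $\inf(P_1)\ge\sup(D_1)$, always holds. Equality is called {\bf zero duality gap}. We speak of {\bf strong duality} if $\Theta(u)=\inf(P_1)$ for some $u\ge0$.

The usual reformulation of $(P_M)$ is that of Burer \cite{Bu09}. Its constraints are the linear equations, their squares, and $x_i(x_i-1)=0$, $i\in B$. Chieu, Jeyakumar and Li \cite[Theorem 3.1]{CJL} showed that it is convexifiable (Definition \ref{def}), and hence has zero duality gap, under two hypotheses:
\begin{itemize}
\item[(RA)] $Gx=h$ and $x\ge0$ imply $x_i\le1$ for $i\in B$;
\item[(SC)] $d^TAd>0$ for every nonzero $d\ge0$ with $Gd=0$ and $d_i=0$, $i\in B$.
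\end{itemize}
Slack variables can always enforce (RA), but (SC) restricts the problem itself. Zero gap for bounded feasible regions was also proved in \cite{MGH,BBVP}. Cifuentes, Dey and Xu \cite[Theorem 3]{CDX} proved it under (RA) when the region is bounded or $f$ is convex. They also showed that the gap can otherwise be infinite, and that the dual may be unattained even for a bounded region. Arima, Kim and Kojima \cite{AKK} studied a related relaxation that combines the constraints into one penalty, and Bai, Mitchell and Pang \cite{BMP} gave completely positive reformulations for complementarity constraints.

A different line of work repairs conic duality by extending the dual, as Ramana \cite{R97} did for semidefinite programs. Pataki \cite{P13} extended this to nice cones, and Kostyukova and Tchemisova \cite{KT} treated programs whose primal constraint is copositive. In semidefinite relaxations of binary QPs, the degeneracy caused by $Gx=h$ is removed by multiplying these equations by the variables (see \cite[Lemma 3.1]{HX} and the references there). Proposition \ref{prop:need} shows that this device does not suffice for semi-Lagrangian duality.

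We show that a suitable reformulation removes both the gap and the failure of attainment, for every instance. By the examples in \cite{CDX}, this is false for Burer's reformulation, so ours is necessarily a different one. Our contributions are the following.
\begin{itemize}
\item[(i)] Every problem $(P_C)$ has a convexifiable reformulation with $8n+4m$ nonnegative variables and two quadratic constraints for which strong duality holds (Theorem \ref{thm:main}). No boundedness, convexity or recession condition is needed. The reformulation is written down directly from the data. For integer data, an optimal dual solution can be computed in polynomial time (Proposition \ref{prop:size}).

\item[(ii)] With $O(n^4)$ variables, the constraints can be chosen independently of the objective (Theorem \ref{thm:univ}). This is impossible in the original variables (Proposition \ref{prop:need}). It follows that the cone of quadratic functions nonnegative on $C$ is the inverse image of a copositive cone of order $O(n^4)$ under a linear map (Proposition \ref{prop:section}).

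\item[(iii)] The robust programs of \cite[Section 4]{CJL} have gap-free and attained duals without compactness. Robust QPs with mixed-binary uncertainty have exact copositive reformulations without the boundedness assumed in \cite{MGH} (Theorem \ref{thm:robust}).
\end{itemize}

Our constructions use several known ideas. Treating multipliers as variables and penalizing a stationarity equation comes from the exact augmented Lagrangians of Di Pillo and Grippo \cite{DG}, whose exactness theory uses constraint qualifications. Optimality conditions have often been used to turn QPs into complementarity problems, for instance in \cite{HMP}. The projected gradient subproblem in Section 3 is the one that defines Fukushima's regularized gap function \cite{F92}.

Section 2 recalls convexifiability and proves a global error bound. Section 3 proves the main theorem. Section 4 gives the reformulation that serves all objectives, and Section 5 treats robust programs. Section 6 bounds the multiplier and describes the links with copositive programming. Section 7 lists open questions.

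\section{Convexifiability and a Global Error Bound}

We write $e$ for a vector of ones, and $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix. For a feasible problem $(P_1)$, put
$$\mathcal A:=\{(g_0(x),\ldots,g_k(x),f(x)):x\ge0\}+\R^{k+2}_+.$$

\begin{definition}[{\bf Convexifiability} \cite{CJL}]\label{def}
Problem $(P_1)$ is convexifiable if $\mathcal A$ and ${\rm cl\,conv}\,\mathcal A$ have the same intersection with the line $\{0\}\times\R$. It is strongly convexifiable if $\mathcal A$ is closed and convex.
\end{definition}

Convexifiability implies zero duality gap \cite[Theorem 2.1]{CJL}. We shall use the elementary converse below; see Ernst and Volle \cite{EV} for a general criterion of this kind.

\begin{proposition}{\bf (Convexifiability from duality)}\label{prop:conv}
Suppose that $(P_1)$ has zero duality gap and that its infimum is attained or equals $-\infty$. Then $(P_1)$ is convexifiable.
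\end{proposition}

\begin{proof}
For each $u\ge0$, the inequality $u^Ta+t\ge\Theta(u)$ holds for all $(a,t)\in\mathcal A$, and hence on ${\rm cl\,conv}\,\mathcal A$. So $(0,t)\in{\rm cl\,conv}\,\mathcal A$ implies $t\ge\sup(D_1)=\inf(P_1)$. By hypothesis, some feasible $x$ then has $f(x)\le t$, which gives $(0,t)\in\mathcal A$.
\end{proof}

By the Frank--Wolfe theorem \cite{FW}, a quadratic function bounded below on a nonempty polyhedron attains its infimum there. As $C$ is a finite union of polyhedra, $\inf(P_C)$ is attained whenever it is finite.

Next, consider any nonempty set
\begin{equation}\label{eq:F}
F=\{z\in\R^N_+:Rz=q,\ z_iz_j=0,\ \{i,j\}\in\mathcal E\},
\end{equation}
where $\mathcal E$ is a set of pairs of distinct indices. With a second vector $z'\in\R^N_+$, define the {\bf penalty} of this system as the quadratic function
\begin{equation}\label{eq:p}
p(z,z'):=\|Rz-q\|^2+\|Rz'-(1+e^Tz)q\|^2+\sum_{\{i,j\}\in\mathcal E}(z_i+z_i')(z_j+z_j').
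\end{equation}
Each term is nonnegative on $\R^{2N}_+$.

\begin{lemma}{\bf (Global error bound)}\label{lem:eb}
\begin{itemize}
\item[\rm(i)] A point $z\ge0$ lies in $F$ if and only if $p(z,z')=0$ for some $z'\ge0$.
\item[\rm(ii)] There is $\kappa>0$ such that, for every $(z,z')\ge0$, some $\hat z\in F$ satisfies
$$\|z-\hat z\|^2\le\kappa\,p(z,z').$$
\item[\rm(iii)] In {\rm(ii)}, let $w$ and $y$ be disjoint blocks of $z$ of equal length such that $\mathcal E$ pairs $w_i$ with $y_i$ for every $i$. Then the block $\hat w$ of $\hat z$ corresponding to $w$ satisfies
$$0\le\hat w^Ty\le(1+\kappa/2)\,p(z,z').$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $p(z,z')=0$, then clearly $z\in F$. If $z\in F$, take $z'=(1+e^Tz)z$.

(ii) For an index set $I$ that meets every pair in $\mathcal E$, let
$$F_I=\{z\ge0:Rz=q,\ z_I=0\}\subseteq F,\qquad K_I=\{(t,z)\ge0:Rz=tq,\ z_I=0\}.$$
Hoffman's theorem \cite{H52} bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining constraints. Since there are finitely many sets $I$, one constant $\vartheta$ gives, for all $(t,z)\ge0$,
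\begin{align}
{\rm dist}_\infty(z,F_I)&\le\vartheta\max\{\|Rz-q\|_\infty,\|z_I\|_\infty\}\quad\mbox{if }F_I\neq\emptyset,\label{eq:h1}\\
{\rm dist}_\infty((t,z),K_I)&\le\vartheta\max\{\|Rz-tq\|_\infty,\|z_I\|_\infty\}.\label{eq:h2}
\end{align}
Fix $z^0\in F$ and put $M=\max\{1,\|z^0\|_\infty\}$.

Given $(z,z')\ge0$, let $\epsilon=\sqrt{p(z,z')}$ and $I=\{i:z_i+z_i'\le\epsilon\}$. The last sum in \eqref{eq:p} shows that $I$ meets every pair in $\mathcal E$.

{\it Case 1:} $F_I\ne\emptyset$. By \eqref{eq:h1}, some $\hat z\in F_I$ has $\|z-\hat z\|_\infty\le\vartheta\epsilon$.

{\it Case 2:} $F_I=\emptyset$. Then $t=0$ on $K_I$. Applying \eqref{eq:h2} to the point $(1+e^Tz,z')$ gives $1+e^Tz\le\vartheta\epsilon$. Hence $\hat z=z^0$ satisfies $\|z-\hat z\|_\infty\le M(1+e^Tz)\le M\vartheta\epsilon$.

Thus (ii) holds with $\kappa=NM^2\vartheta^2$.

(iii) Since $\hat w^T\hat y=0$ and $w^T\hat y\ge0$,
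$$\hat w^Ty=w^Ty-w^T\hat y-(w-\hat w)^T(y-\hat y)\le p(z,z')+\tfrac12\|z-\hat z\|^2.$$
Now use (ii).
\end{proof}

\begin{example}{\bf (The role of $z'$)}
Let $F=\{z\in\R^2_+:z_1=1,\ z_1z_2=0\}=\{(1,0)\}$. The usual penalty $(z_1-1)^2+z_1z_2$ equals $1$ at every point $(0,t)$. It therefore gives no global bound on the distance to $F$.
\end{example}

\section{Hidden Convexifiability and Strong Duality of Discrete QPs}

The construction is motivated by the following problem from \cite{CDX}.

\begin{example}{\bf (A variable multiplier closes an infinite gap)}
Minimize $x_1^2-x_2^2$ subject to $x_1=x_2$ and $x\ge0$. The optimal value is $0$. Every Lagrangian $x_1^2-x_2^2+u(x_1-x_2)+u'(x_1-x_2)^2$ tends to $-\infty$ along $(t,t+1)$, so Burer's reformulation has an infinite gap. Now introduce a variable $\eta$, constrained to equal $x_1+x_2$, and use it as the multiplier. The identity
$$x_1^2-x_2^2-\eta(x_1-x_2)+\tfrac12\big[(x_1-x_2)^2+(x_1+x_2-\eta)^2\big]=\tfrac12(2x_1-\eta)^2$$
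certifies the optimal value.
\end{example}

In general we take for $\eta$ the multiplier of a projected gradient step from $x$. Fix $\alpha>0$ with $\alpha\ge2\|A\|$. Let $z=(x,v,s,w,\eta^+,\eta^-)\in\R^{N}_+$, where $x,v,s,w\in\R^n_+$, $\eta^\pm\in\R^m_+$ and $N=4n+2m$. Write $\eta=\eta^+-\eta^-$, and let $F$ be the set of such $z$ with
\begin{align}
&Gx=h,\qquad Gv=h,\qquad 2Ax+b+\alpha(v-x)=G^T\eta+s-w,\label{eq:s1}\\
&s_iv_i=w_ix_i=w_iv_i=0,\quad i=1,\ldots,n,\label{eq:s2}\\
&x_ix_j=v_iv_j=0,\quad\{i,j\}\in E.\label{eq:s3}
\end{align}
This system has the form \eqref{eq:F}. Let $p$ be its penalty \eqref{eq:p}. Our reformulation of $(P_C)$ is
$$(P_L)\qquad\inf_{(z,z')\in\R^{2N}_+}f(x)\quad\mbox{s.t.}\quad p(z,z')\le0,\quad\eta^T(h-Gx)\le0.$$
Its semi-Lagrangian dual is
$$(D_L)\qquad\sup_{u_0,u_1\ge0}\Theta(u_0,u_1),\qquad\Theta(u_0,u_1)=\inf_{(z,z')\ge0}\big\{f(x)+u_0\,p(z,z')+u_1\,\eta^T(h-Gx)\big\}.$$

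\begin{theorem}{\bf (Unconditional convexifiability and strong duality)}\label{thm:main}
For every feasible problem $(P_C)$, and so for every feasible problem $(P_M)$, the following hold.
\begin{itemize}
\item[\rm(i)] The projection of the feasible set of $(P_L)$ onto the block $x$ is $C$.
\item[\rm(ii)] Let $\kappa$ be the constant of Lemma \ref{lem:eb} for $F$, and put $\rho_0=(\alpha+1)\kappa+2$. Then
$$\inf(P_C)=\inf(P_L)=\max(D_L)=\Theta(\rho,1)\qquad\mbox{for all }\rho\ge\rho_0.$$
\item[\rm(iii)] Problem $(P_L)$ is convexifiable.
\item[\rm(iv)] If $\inf(P_C)$ is finite and $\rho>\rho_0$, then the minimizers in the definition of $\Theta(\rho,1)$ are exactly the optimal solutions of $(P_L)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $x\in C$ and $I=\{i:x_i=0\}$. The polyhedron $\{v\ge0:Gv=h,\ v_I\le0\}$ contains $x$ and is contained in $C$. Let $v$ minimize over it the strongly convex function
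$$v\mapsto(2Ax+b)^T(v-x)+\tfrac\alpha2\|v-x\|^2.$$
The constraints are linear, so Karush--Kuhn--Tucker multipliers exist. Denote them by $\eta$ for $Gv=h$, by $s\ge0$ for $v\ge0$, and by $w\ge0$, supported on $I$, for $v_I\le0$. They satisfy \eqref{eq:s1}--\eqref{eq:s3}, so $x$ extends to a point of $F$. By Lemma \ref{lem:eb}(i), it extends to a feasible point of $(P_L)$. Conversely, every feasible point of $(P_L)$ has $z\in F$, and so $x\in C$.

(ii) By (i), $\inf(P_L)=\inf(P_C)$. Take any $(z,z')\ge0$ and write $p=p(z,z')$. Let $\hat z=(\hat x,\hat v,\hat s,\hat w,\hat\eta^+,\hat\eta^-)\in F$ be given by Lemma \ref{lem:eb}(ii). We claim that
\begin{equation}\label{eq:key}
f(x)+\eta^T(h-Gx)+\rho_0\,p\ \ge\ f(\hat v).
\end{equation}
Put $\delta=x-\hat x$, $d=\hat v-\hat x$ and $\hat\eta=\hat\eta^+-\hat\eta^-$. Expanding $f$ about $\hat x$ gives
$$f(x)-f(\hat v)=\nabla f(\hat x)^T(x-\hat v)+\delta^TA\delta-d^TAd.$$
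By \eqref{eq:s1}, $\nabla f(\hat x)=G^T\hat\eta+\hat s-\hat w-\alpha d$ and $G\hat v=h$. By \eqref{eq:s2}, $\hat s^T\hat v=\hat w^T\hat v=0$. Since $x-\hat v=\delta-d$, we obtain
\begin{equation}\label{eq:id}
\begin{aligned}
f(x)+\eta^T(h-Gx)-f(\hat v)={}&\hat s^Tx-\hat w^Tx-(\eta-\hat\eta)^T(Gx-h)\\
&+\big[\alpha\|d\|^2-\alpha d^T\delta+\delta^TA\delta-d^TAd\big].
\end{aligned}
\end{equation}
We estimate the four terms on the right. First, $\hat s^Tx\ge0$. Second, $\hat w^Tx\le(1+\kappa/2)p$ by Lemma \ref{lem:eb}(iii). Third, $\|\eta-\hat\eta\|^2\le2\|z-\hat z\|^2$ and $\|Gx-h\|^2\le p$, so
$$(\eta-\hat\eta)^T(Gx-h)\le\tfrac14\|\eta-\hat\eta\|^2+\|Gx-h\|^2\le(1+\kappa/2)p.$$
Finally, as $\|A\|\le\alpha/2$, the bracket is at least
$$\tfrac\alpha2\|d\|^2-\alpha d^T\delta-\tfrac\alpha2\|\delta\|^2=\tfrac\alpha2\|d-\delta\|^2-\alpha\|\delta\|^2\ge-\alpha\kappa p.$$
Hence the right side of \eqref{eq:id} is at least $-\rho_0p$, which proves \eqref{eq:key}.

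By \eqref{eq:s1} and \eqref{eq:s3}, $\hat v\in C$. Therefore
\begin{equation}\label{eq:low}
f(x)+\eta^T(h-Gx)+\rho\,p(z,z')\ge\inf(P_C)+(\rho-\rho_0)\,p(z,z')\quad\mbox{on }\R^{2N}_+.
\end{equation}
So $\Theta(\rho,1)\ge\inf(P_C)$ for $\rho\ge\rho_0$, and weak duality gives equality.

(iii) By (i) and the Frank--Wolfe theorem, $\inf(P_L)$ is attained or equals $-\infty$. Apply (ii) and Proposition \ref{prop:conv}.

(iv) By (ii) and \eqref{eq:low}, a minimizer has $p=0$. The points with $p=0$ are exactly the feasible points of $(P_L)$, and at these points the Lagrangian equals $f(x)$. The assertion follows.
\end{proof}

\begin{remark}{\bf (Strong convexifiability)}
Take the left side of \eqref{eq:key} as the objective and $p\le0$ as the only constraint. The feasible set and the objective values on it are those of $(P_L)$. By \eqref{eq:low} and the Frank--Wolfe theorem, this problem has $\mathcal A=\R_+\times\{t\in\R:t\ge\inf(P_C)\}$. Thus every $(P_C)$ also has a strongly convexifiable reformulation of linear size.
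\end{remark}

\section{One Reformulation for All Quadratic Objectives}

The constraints of $(P_L)$ involve $A$ and $b$. When the coefficients of $f$ are themselves decision variables, as in robust optimization, we need constraints that do not depend on $f$.

Index $\R^{n+1}$ by $0,\ldots,n$. Write $\bar x=(1,x)$, $\bar G=(-h,\ G)$ and $f_H(x)=\bar x^TH\bar x$ for $H\in S^{n+1}$. Let $J_0$ be the matrix with $f_{J_0}\equiv1$. Fix a subspace $\mathcal H\subseteq S^{n+1}$ containing $J_0$, with basis $H_1,\ldots,H_r$. The choice $\mathcal H=S^{n+1}$ covers all objectives.

We attach multipliers to each term of a decomposition of $\bar x$ into extreme rays. Below, $k=0,\ldots,n$ and $l=1,\ldots,r$. The variables are $x\in\R^n_+$ and $y^k,v^k\in\R^{n+1}_+$, together with $\eta^{kl}\in\R^m$, $\mu^{kl}\in\R$ and $w^{kl}\in\R^{n+1}$. Each of the last three is written as a difference of nonnegative variables, for example $w^{kl}=w^{kl+}-w^{kl-}$. All the nonnegative variables form a vector $z$ of length
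$$N=n+2(n+1)^2+2r(n+1)(m+n+2)=O(rn^2).$$
In this section, $F$ is the set of $z\ge0$ such that, for all $k$ and $l$,
\begin{align}
&y^0+\cdots+y^n=\bar x,\qquad\bar Gy^k=\bar Gv^k=0,\qquad e^Tv^k=1,\label{eq:u1}\\
&H_l\bar x=\bar G^T\eta^{kl}+\mu^{kl}e+w^{kl},\label{eq:u2}\\
&w^{kl\pm}_iy^k_i=w^{kl\pm}_iv^k_i=0,\quad i=0,\ldots,n,\label{eq:u3}\\
&a_ia'_j=0,\quad\{i,j\}\in E,\quad a,a'\in\{y^0,\ldots,y^n,v^0,\ldots,v^n\}.\label{eq:u4}
\end{align}
Let $p$ be the penalty \eqref{eq:p} of this system. With $y=y^0+\cdots+y^n$, define
$$\phi_l(z):=y^TH_ly-2\sum_{k=0}^n(\eta^{kl})^T\bar Gy^k.$$
For $H=\sum_l\beta_lH_l$, put $\phi_H=\sum_l\beta_l\phi_l$. Finally, let $K={\rm cl}\{t\bar x:t\ge0,\ x\in C\}$.

\begin{lemma}{\bf (Second-order approximation)}\label{lem:approx}
\begin{itemize}
\item[\rm(i)] The projection of $F$ onto the block $x$ is $C$, and $\phi_H(z)=f_H(x)$ on $F$.
\item[\rm(ii)] There is $\sigma>0$ such that, for every $(z,z')\ge0$, some $\tilde y\in K$ satisfies
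$$|\phi_H(z)-\tilde y^TH\tilde y|\le\sigma\|H\|\,p(z,z')\qquad\mbox{for all }H\in\mathcal H.$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $z\in F$, then \eqref{eq:u1} and \eqref{eq:u4} give $x\in C$ and $\phi_H(z)=f_H(x)$. Conversely, let $x\in C$. The polytope
$$\{v\in\R^{n+1}_+:\bar Gv=0,\ e^Tv=1,\ v_i=0\mbox{ whenever }\bar x_i=0\}$$
contains $\bar x/e^T\bar x$ and has dimension at most $n$. By Carath\'eodory's theorem, $\bar x=\sum_{k=0}^n\lambda_kv^k$ with $\lambda_k\ge0$ and vertices $v^k$, not necessarily distinct. Put $y^k=\lambda_kv^k$. Then \eqref{eq:u1} and \eqref{eq:u4} hold.

As $v^k$ is a vertex, the columns of $\binom{\bar G}{e^T}$ indexed by its support are linearly independent. So we can choose $\eta^{kl}$ and $\mu^{kl}$ such that the vector $w^{kl}$ defined by \eqref{eq:u2} vanishes on that support. Its positive and negative parts satisfy \eqref{eq:u3}.

(ii) Write $p=p(z,z')$, and take $\hat z\in F$ from Lemma \ref{lem:eb}(ii). Put $\hat y=\sum_k\hat y^k=(1,\hat x)$ and
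$$a^k=\begin{cases}\hat y^k/e^T\hat y^k&\mbox{if }\hat y^k\ne0,\\ \hat v^k&\mbox{if }\hat y^k=0,\end{cases}\qquad\qquad\tilde y=\sum_{k=0}^n(e^Ty^k)\,a^k.$$
For $\epsilon>0$, the vector $\tilde y+\epsilon\hat y$ is a nonnegative combination of the $\hat y^k$ and $\hat v^k$. By \eqref{eq:u1} and \eqref{eq:u4}, it lies in $\ker\bar G$ and satisfies the complementarity conditions of $E$. Its coordinate of index $0$ is positive, so it is a positive multiple of $(1,\xi)$ for some $\xi\in C$. Letting $\epsilon\to0$ gives $\tilde y\in K$.

In both cases of the definition of $a^k$ we have
$$\hat y^k=(e^T\hat y^k)a^k,\qquad\bar Ga^k=0,\qquad e^Ta^k=1,\qquad(\hat w^{kl})^Ta^k=0.$$
Since $\|a^k\|\le1$, the first relation gives
\begin{equation}\label{eq:close}
\|\tilde y-\hat y\|\le\sum_k|e^T(y^k-\hat y^k)|.
\end{equation}
Multiply \eqref{eq:u2}, taken at $\hat z$, by $a^k$. The other three relations give $\hat\mu^{kl}=\hat y^TH_la^k$. Multiplying the same equation by $y^k$ and summing over $k$ now yields
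$$\sum_k(\hat\eta^{kl})^T\bar Gy^k=\hat y^TH_l(y-\tilde y)-\sum_k(\hat w^{kl})^Ty^k.$$
Substituting this into the definition of $\phi_l$, we get
\begin{align*}
\phi_l(z)-\tilde y^TH_l\tilde y={}&(y-\hat y)^TH_l(y-\hat y)-(\tilde y-\hat y)^TH_l(\tilde y-\hat y)\\
&+2\sum_k(\hat w^{kl})^Ty^k-2\sum_k(\eta^{kl}-\hat\eta^{kl})^T\bar Gy^k.
\end{align*}
By Lemma \ref{lem:eb}(ii), \eqref{eq:close} and \eqref{eq:p}, the vectors $y-\hat y$, $\tilde y-\hat y$, $\eta^{kl}-\hat\eta^{kl}$ and $\bar Gy^k$ have norm at most a constant times $\sqrt p$. Lemma \ref{lem:eb}(iii), applied to $w^{kl+}$ and $w^{kl-}$, gives $|(\hat w^{kl})^Ty^k|\le(1+\kappa/2)p$. Hence $|\phi_l(z)-\tilde y^TH_l\tilde y|\le\sigma_0p$ for all $l$, with $\sigma_0$ independent of $(z,z')$. The vector $\tilde y$ does not depend on $l$, so (ii) follows by linearity and the equivalence of norms on $\mathcal H$.
\end{proof}

For $H\in\mathcal H$, consider the problem
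$$(P_H)\qquad\inf_{(z,z')\in\R^{2N}_+}f_H(x)\quad\mbox{s.t.}\quad p(z,z')\le0,\quad\pm\big(\phi_l(z)-f_{H_l}(x)\big)\le0,\ l=1,\ldots,r.$$
Its constraints are the same for all $H\in\mathcal H$. For $\mathcal H=S^{n+1}$ it has $O(n^4)$ variables.

\begin{theorem}{\bf (Strong duality for all objectives at once)}\label{thm:univ}
The feasible set of $(P_H)$ projects onto $C$, and the following hold for every $H\in\mathcal H$.
\begin{itemize}
\item[\rm(i)] We have $f_H\ge0$ on $C$ if and only if $\phi_H+\rho\,p\ge0$ on $\R^{2N}_+$ for some $\rho\in\R$. In that case every $\rho\ge\sigma\|H\|$ will do.
\item[\rm(ii)] Problem $(P_H)$ is convexifiable and satisfies strong duality.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:eb}(i) and \ref{lem:approx}(i), the feasible set is $\{(z,z')\ge0:p(z,z')=0\}$, it projects onto $C$, and $\phi_H+\rho p=f_H$ on it. This proves the first assertion and the ``if'' part of (i). If $f_H\ge0$ on $C$, then $\tilde y^TH\tilde y\ge0$ for all $\tilde y\in K$. Lemma \ref{lem:approx}(ii) then gives the rest of (i).

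For (ii), let $\gamma=\inf_Cf_H$. If $\gamma=-\infty$, strong duality follows from weak duality. Otherwise write $H-\gamma J_0=\sum_l\beta_lH_l$ and put $\rho=\sigma\|H-\gamma J_0\|$. By (i),
$$f_H+\sum_l\beta_l(\phi_l-f_{H_l})+\rho\,p=\gamma+\phi_{H-\gamma J_0}+\rho\,p\ge\gamma\quad\mbox{on }\R^{2N}_+.$$
The left side is the Lagrangian of $(P_H)$ whose multipliers are $\rho$ and the positive and negative parts of the $\beta_l$. So strong duality holds. In both cases, convexifiability follows from Proposition \ref{prop:conv} and the Frank--Wolfe theorem.
\end{proof}

\subsection*{Necessity of auxiliary variables}

In the original variables, no fixed finite system of valid quadratic inequalities serves all objectives, even when every valid quadratic equation may be added.

\begin{proposition}{\bf (Failure without auxiliary variables)}\label{prop:need}
There are a polytope $C_1$ and a cone $C_2$, both of the form $\{x\in\R^n_+:Gx=h\}$, with the following property. Let $C\in\{C_1,C_2\}$, and let $g_1,\ldots,g_k$ be quadratic functions that are nonpositive on $C$. Then there is a quadratic form $f$ with $\min_Cf=0$ such that, for all $u\ge0$ and all quadratic functions $g$ vanishing on $C$, the function $L=f+\sum_ju_jg_j+g$ satisfies
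$$\inf_{\R^n_+}L<0\quad\mbox{if }C=C_1,\qquad\qquad\inf_{\R^n_+}L=-\infty\quad\mbox{if }C=C_2.$$
\end{proposition}

\begin{proof}
In $\R^3$, let $Z$ be the plane $\xi_3=0$, let $\omega(t)=(1,-\frac14,t)$, and put
$$V=\{(0,0,0),(2,0,0),(2,1,0),(1,2,0),(0,2,0)\},\qquad T={\rm conv}\big(V\cup\{\omega(1),\omega(2)\}\big).$$
No three points of $V$ are collinear. The concave function $\psi(\xi)=4\xi_1+4\xi_2-2\xi_1^2-2\xi_2^2-\xi_1\xi_2$ vanishes on $V$ and equals $9/8$ at every $\omega(t)$. For $\tau\in(1,2)$, let
$$\psi_\tau(\xi)=\psi(\xi)+\frac9\tau\,\xi_2\xi_3+\frac9{8\tau^2}\,\xi_3^2,\qquad\mbox{so that}\quad\psi_\tau(\omega(t))=\frac98\Big(1-\frac t\tau\Big)^2.$$
Each $\xi\in T$ equals $(1-\lambda)a+\lambda\omega(t)$ with $a\in{\rm conv}\,V$, $\lambda\in[0,1]$ and $t\in[1,2]$. Then $\psi(\xi)\ge\frac98\lambda\ge\frac98\lambda^2$, $\xi_2\ge-\lambda/4$ and $\xi_3=\lambda t$. Hence $\psi_\tau(\xi)\ge\frac98\lambda^2(1-t/\tau)^2\ge0$. So $\psi_\tau$ is nonnegative on $T$, and it vanishes on $V$ and at $\omega(\tau)$.

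Let $\ell_i(\xi)\ge0$, $i=1,\ldots,n$, be the facet inequalities of $T$. Since $T$ is a three-dimensional polytope, the affine map $\ell=(\ell_1,\ldots,\ell_n)$ is injective, and $\pi^T\ell\equiv1$ for some vector $\pi>0$. Put
$$C_1=\ell(T)=\ell(\R^3)\cap\R^n_+,\qquad C_2=\R_+C_1={\rm span}\,\ell(\R^3)\cap\R^n_+.$$
Homogenizing with $\pi^Tx$ gives a quadratic form $f_\tau$ on $\R^n$ with $f_\tau\circ\ell=\psi_\tau$. Its minimum over either set is $0$.

{\it Case 1:} $C=C_1$. Choose $\tau\in(1,2)$ that is not a root of any nonzero polynomial among $t\mapsto g_j(\ell(\omega(t)))$, $j=1,\ldots,k$. Take $f=f_\tau$, and suppose that $L\ge0$ on $\R^n_+$. Then $0\le L\le f$ on $C_1$, so $L$ vanishes on $\ell(V)$ and at $\ell(\omega(\tau))$. Each $u_jg_j$ therefore vanishes at $\ell(\omega(\tau))$. By the choice of $\tau$, it vanishes on the whole line $\ell(\omega(\R))$. So does $g$, which vanishes on a segment of this line. Consequently,
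\begin{equation}\label{eq:98}
L(\ell(\omega(0)))=\psi_\tau(\omega(0))=9/8.
\end{equation}
Now let $i$ be such that $\ell_i$ is not identically zero on $Z$. Then $\ell_i$ is positive at three or more points of $V$. Their images under $\ell$ minimize $L$ over $\R^n_+$, so $\partial L/\partial x_i$ vanishes at these images. As $\partial L/\partial x_i$ is affine, it vanishes on all of $\ell(Z)$. By the chain rule, $L\circ\ell$ is constant on $Z$, and hence zero there. This contradicts \eqref{eq:98}, because $\omega(0)\in Z$.

{\it Case 2:} $C=C_2$. Since $C_2$ is a cone, the parts of degree two of the $g_j$ are nonpositive on $C_1$, and that of $g$ vanishes on $C_1$. Choose $f$ by applying Case 1 to the parts of degree two of the $g_j$. Then the part of degree two of $L$ is negative at some $x\ge0$, and $L(tx)\to-\infty$ as $t\to\infty$.
\end{proof}

In particular, no choice of quadratic equations in the original variables gives Theorem \ref{thm:main}, even if the equations depend on the objective.

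\section{Application to Robust Mixed-Binary QPs}

We consider two models. The first, studied in \cite[Section 4]{CJL}, has mixed-binary decisions and an uncertain objective:
$$(RP)\qquad\inf_{x\in C}\ \max_{(b,A)\in\mathcal U\times\mathcal V}\ \{x^TAx+b^Tx\},$$
where $\mathcal U={\rm conv}\{b^1,\ldots,b^\nu\}$ and $\mathcal V=\{A\in S^n:\|A-A_0\|\le\varepsilon\}$. Zero duality gap is proved in \cite[Theorem 4.1]{CJL} under (RA) and compactness of the feasible set.

In the second model, $C$ is the uncertainty set, and a decision $\zeta$ has the worst-case cost
$$\Gamma(\zeta)=\sup_{\xi\in C}\ \{\|Q(\zeta)\xi\|^2+b(\zeta)^T\xi\},$$
where the matrix $Q(\zeta)$ and the vector $b(\zeta)$ are affine in $\zeta$. For bounded mixed-integer polyhedral sets, Mittal, Gokalp and Hanasusanto \cite[Theorem 2]{MGH} expressed $\Gamma(\zeta)$ as the infimum of a copositive program.

Let $\COP_k=\{X\in S^k:a^TXa\ge0\mbox{ for all }a\in\R^k_+\}$ be the copositive cone. In Section 4, take $\mathcal H=S^{n+1}$. Let $\Phi(H)$ and $P$ be the matrices in $S^{2N+1}$ that represent $\phi_H$ and $p$ as quadratic forms in $(1,z,z')$. The map $\Phi$ is linear. By scaling and continuity, a quadratic function is nonnegative on the orthant exactly when its matrix is copositive. Theorem \ref{thm:univ}(i) therefore gives
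\begin{equation}\label{eq:cop}
f_H\ge0\mbox{ on }C\quad\Longleftrightarrow\quad\Phi(H)+\rho P\in\COP_{2N+1}\ \mbox{ for some }\rho\in\R.
\end{equation}

\begin{theorem}{\bf (Robust QPs without compactness)}\label{thm:robust}
Let $C\neq\emptyset$.
\begin{itemize}
\item[\rm(i)] Problem $(RP)$ has a convexifiable reformulation with $O(n+\nu)$ nonnegative variables and two quadratic constraints for which strong duality holds.
\item[\rm(ii)] We have $\Gamma(\zeta)\le t$ if and only if there are $W\in S^n$ and $\rho\in\R$ with
$$\begin{pmatrix}I&Q(\zeta)\\Q(\zeta)^T&W\end{pmatrix}\succeq0,\qquad\Phi\begin{pmatrix}t&-b(\zeta)^T/2\\-b(\zeta)/2&-W\end{pmatrix}+\rho P\in\COP_{2N+1}.$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) The inner maximum in $(RP)$ equals $x^T(A_0+\varepsilon I)x+\max_k(b^k)^Tx$. So $(RP)$ is equivalent to minimizing $x^T(A_0+\varepsilon I)x+t_1-t_2$ over $x\in C$ and $t_1,t_2,s_1,\ldots,s_\nu\ge0$, subject to $(b^k)^Tx+s_k=t_1-t_2$ for all $k$. This is a feasible problem of the form $(P_C)$, with $n+\nu+2$ variables and $m+\nu$ equations. Apply Theorem \ref{thm:main}.

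(ii) By the Schur complement, the first condition means $W\succeq Q(\zeta)^TQ(\zeta)$. By \eqref{eq:cop}, the second holds for some $\rho$ exactly when $\xi^TW\xi+b(\zeta)^T\xi\le t$ on $C$. Together they imply $\Gamma(\zeta)\le t$. For the converse, take $W=Q(\zeta)^TQ(\zeta)$.
\end{proof}

\section{Appendix: Technical Estimates and Related Links}

\noindent{\large\bf Size of the optimal multiplier.} Rational data can be scaled to integers. For integer data, the multiplier in Theorem \ref{thm:main} can be given explicitly.

\begin{proposition}{\bf (An explicit dual solution)}\label{prop:size}
Let $A,b,G,h$ be integral, and take $\alpha=1+2\sum_{i,j}|A_{ij}|$. Write \eqref{eq:s1} as $Rz=q$, with $N=4n+2m$. Let $\beta\ge1$ bound the absolute values of the entries of $(R,q)$, and put $\Delta=((N+1)\beta)^{N+1}$. Then
$$(u_0,u_1)=\big((\alpha+1)N(N+1)^2\Delta^4+2,\ 1\big)$$
is an optimal solution of $(D_L)$. In particular, an optimal solution can be computed in polynomial time.
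\end{proposition}

\begin{proof}
We use \cite[Theorem 10.5]{S86} with zero objective, in the following form. Let $D$ be an integer matrix with $k$ columns whose subdeterminants are at most $\Delta\ge1$ in absolute value. If $Dz\le d'$ and the system $D\hat z\le d$ is solvable, then it has a solution with $\|z-\hat z\|_\infty\le k\Delta\|d-d'\|_\infty$.

Our $\Delta$ bounds all subdeterminants of $(R,q)$. This stays true after changing signs and appending unit rows or repeated rows. Taking $d'=\max\{d,Dz\}$ componentwise, we obtain \eqref{eq:h1} and \eqref{eq:h2} with $\vartheta=(N+1)\Delta$. If $z^0$ is a vertex of a nonempty $F_I$, Cramer's rule gives $M\le\Delta$. So Lemma \ref{lem:eb} holds with $\kappa=N(N+1)^2\Delta^4$, and Theorem \ref{thm:main}(ii) applies.
\end{proof}

Evaluating $\Theta$ at this point is a nonconvex QP over an orthant, and remains NP-hard.

\medskip
\noindent{\large\bf Links with copositive programming.} The inequality $\Theta(u)\ge\gamma$ says that the matrix of the Lagrangian minus $\gamma$ is copositive. Hence, when the optimal value is finite, the copositive relaxations of $(P_L)$ and $(P_H)$ in the sense of \cite{B15} are exact and attained. The scalar $\rho$ in \eqref{eq:cop} can also be eliminated.

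\begin{proposition}{\bf (Copositive description of valid inequalities)}\label{prop:section}
There are an integer $k=O(n^4)$ and a linear map $\Lambda:S^{n+1}\to S^k$ such that
$$\{H\in S^{n+1}:f_H\ge0\mbox{ on }C\}=\Lambda^{-1}(\COP_k).$$
\end{proposition}

\begin{proof}
Let $\mathcal L={\rm span}\{\bar x\bar x^T:x\in C\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal L$ for the trace inner product. Then $f_{\Pi H}=f_H$ on $C$. Choose finitely many $x^j\in C$ such that the matrices $\bar x^j(\bar x^j)^T$ span $\mathcal L$. The function $H\mapsto\sum_j|f_H(x^j)|$ is a norm on $\mathcal L$. So there is $\lambda>0$ with $\sigma\|\Pi H\|\le\lambda\sum_j|f_H(x^j)|$ for all $H\in S^{n+1}$. With $\Phi$ and $P$ as in \eqref{eq:cop}, define
$$\Lambda(H)=\Phi(\Pi H)+\lambda\Big(\sum_jf_H(x^j)\Big)P.$$
If $f_H\ge0$ on $C$, the coefficient of $P$ is at least $\sigma\|\Pi H\|$, and $\Lambda(H)$ is copositive by Theorem \ref{thm:univ}(i). The converse follows from \eqref{eq:cop}, applied to $\Pi H$.
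\end{proof}

For $h=0$ and $E=\emptyset$, this expresses copositivity over the polyhedral cone $\{x\in\R^n_+:Gx=0\}$ as ordinary copositivity of a matrix of order $O(n^4)$. The familiar description by generators uses one row for each extreme ray, and there may be exponentially many of these.

\section{Conclusion and Future Work}

Hidden convexifiability holds for every feasible mixed-binary quadratic program, and comes with dual attainment, once linearly many auxiliary variables are allowed. With polynomially many, a single system of constraints serves all quadratic objectives.

We do not know the least number of variables needed in Theorem \ref{thm:univ}; Proposition \ref{prop:need} shows only that the original ones do not suffice. It would also be useful to know whether the new variables improve the semidefinite approximations of the copositive dual. Problem $(RP)$ with an ellipsoidal set $\mathcal U$, proposed in \cite{CJL}, is not covered by our polyhedral arguments.

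\end{document}
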